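# AkBA Beyond Complements: The Worst-Case Efficiency of an Anonymous-Price Auction with Myopic Bidders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ascending k-bundle auctions (AkBA) of Wurman and Wellman quote anonymous bundle prices and were designed for agents who regard items as complements. We ask how much substitutability these auctions can tolerate. Assume that agents bid myopically, and that no agent values the parts of a bundle, in total, at more than γ times the whole. Let N be the smaller of the numbers of agents and items, and take the worst case over valuations and orders of bidding as the bid increment vanishes. For every k, the auction is efficient when γ = 1, although its prices can fall. For every fixed γ > 1, the ratio of optimal to realized welfare is

$$\Theta\!\left(\frac{\exp\sqrt{2\ln\gamma\,\ln N}}{\sqrt{\ln N}}\right).$$

For unrestricted valuations it is exactly N. When k = 1, the rate for fixed γ persists even if agents bid in strict rotation and break ties toward smaller bundles. An auctioneer who knows γ can reduce the ratio to γ, keeping prices anonymous, by adding the offers that an agent's bids imply.

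**Categories and Subject Descriptors**

J.4 [**Social and Behavioral Sciences**]: Economics

**Keywords**

Combinatorial auctions, anonymous prices, myopic bidding, superadditivity.

## 1. INTRODUCTION

Few buyers have purely complementary preferences. Consider a carrier bidding on delivery routes. Two routes that form a round trip are worth more together than apart. Two routes that tie up the same trucks are worth somewhat less. A combinatorial auction is usually chosen because of the first effect, but it must also cope with the second.

Wurman and Wellman [11] proposed a family of progressive auctions, AkBA, that shows every agent the same price for each bundle. Agents place mutually exclusive offers, and after each bid the auction announces prices that support the best allocation for the offers received so far. Offers only rise, but prices may fall. With myopic agents, the auction with k = 1 reached an average efficiency of 99.8% on random problems with five agents and five items. The authors noted that they had no theoretical bound on its performance.

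Table 1 shows what can go wrong. Let the bid increment be 1/2, and suppose agents 1 and 2 bid first. Agent 2 drives the price of each item to at least 9.5 before it gives up, and agent 1 wins the pair. Agent 3 now cannot place a bid. The auction ends with welfare 11, although 19 is attainable.

| | A | B | AB |
|---|---|---|---|
| Agent 1 | 0 | 0 | 11 |
| Agent 2 | 10 | 10* | 10 |
| Agent 3 | 9* | 0 | 9 |

**Table 1: Agent 2 sets the prices of both items but can win only one. Asterisks mark the efficient allocation.**

The trouble comes from agent 2, for whom the parts are worth twice the whole. This suggests measuring substitutability by the largest factor γ by which the parts can exceed the whole, and asking how efficiency depends on γ. One might expect to lose a factor of about γ. We show that the loss compounds. One agent hides the bids on small bundles, a second hides the first agent's bids on their unions, a third hides the second's, and so on. Each layer costs a factor of γ, and a market of size N has room for about $\sqrt{2\ln N/\ln\gamma}$ layers.

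For myopic bidders and each fixed γ > 1, we determine the resulting worst case up to a constant factor. It grows faster than any power of ln N and more slowly than any power of N. We also show that the two extremes, superadditive and unrestricted valuations, give ratios of exactly 1 and N as the increment vanishes.

Section 2 reviews the auction and defines our measure of efficiency. Section 3 proves the guarantees, and Section 4 constructs markets that match them. Section 5 describes a change to the auction that stops the compounding. Related work is discussed in Section 6.

## 2. MODEL

A set $\mathcal J$ of $n$ items is to be divided among $m$ agents. Throughout, $N$ is an integer with $N\ge\min(m,n)$. Agent $i$ has quasilinear utility and a monotone valuation $v_i$ on bundles $b\subseteq\mathcal J$, with $v_i(\emptyset)=0$. The greatest total value of an allocation is $V^*$.

For $\gamma\ge1$, a valuation is *γ-superadditive* if

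$$v(b_1)+\dots+v(b_t)\le\gamma\,v(b_1\cup\dots\cup b_t)$$

for all disjoint bundles $b_1,\dots,b_t$. Equivalently, $v\le w\le\gamma v$ for some superadditive $w$; one may take $w(b)$ to be the largest sum over partitions of $b$. Every valuation is $n$-superadditive. The definition places no limit on complementarities.

We use the rules of [11]. Each agent has standing offers $r_i(b)$, initially zero, and can win at most one bundle. The *tentative allocation* $f$ maximizes $\sum_i r_i(f_i)$. We write $R$ for this maximum and $V=\sum_i v_i(f_i)$ for the true welfare. A nonempty bundle is assigned only to an agent with a positive offer on it. Such an agent is a *winner*, and the others are *losers*.

Nonnegative prices on the allocated bundles are *supporting* if, judged by its offers, no agent prefers another agent's bundle or the empty bundle to its own. There is a least and a greatest supporting price vector. Each is extended to the other bundles by

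$$\pi(b)=\max\Big\{0,\ \max_i\,[r_i(b)-s_i]\Big\},\qquad s_i=r_i(f_i)-\pi(f_i).$$

(We have truncated the formula of [11] at zero.) The *quote* is $k$ times the greatest prices plus $1-k$ times the least, where $k\in[0,1]$. The case $k=1$ is called A1BA.

Let $\rho(b)=\max_i r_i(b)$ be the highest offer on $b$. If $\rho(b)>0$, the lowest-numbered agent making that offer is the *leader* of $b$. Both extreme price vectors, and hence the quote, satisfy

$$\pi(b)\le\rho(b), \tag{1}$$

$$r_i(f_i)-\pi(f_i)\ge\max\{0,\ r_i(b)-\pi(b)\} \tag{2}$$

for all $i$ and $b$. Our guarantees use nothing else about prices.

Agents follow the *myopic* strategy of [11], with increment $\delta>0$. Agent $i$ finds a bundle $b\ne f_i$ maximizing $v_i(b)-\pi(b)-\delta$. If this exceeds $v_i(f_i)-\pi(f_i)$, it offers $\pi(b)+\delta$ on $b$. The auction raises the agent's offer on every superset of $b$, including $b$, to at least that amount. Unless we say otherwise, the order of bids and all tie-breaking are arbitrary.

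A state is *settled* if no loser wishes to bid. By (2), a loser's bid always raises one of its offers by at least δ, so the auction can close only in a settled state.

Fix $k$. Let $\alpha(N,\gamma)$ be the least $\lambda$ such that

$$V^*\le\lambda\,(V+2N\delta)$$

for every δ, every market with $\min(m,n)\le N$ and γ-superadditive valuations, and every settled state reached by myopic bidding. All our bounds on α hold for every $k$. They involve the quantities

$$\Phi_\ell=N^{1/\ell}\gamma^{(\ell-1)/2},\qquad \ell=1,2,\dots$$

## 3. EFFICIENCY GUARANTEES

Because prices can fall, we reason about the highest offers ρ, which cannot.

### 3.1 What Offers Reveal

Let $\sigma_i(b)=v_i(b)-r_i(b)$ be the *margin* on an offer.

LEMMA 1. *Margins are nonnegative at all times. If $r_i(b)>0$, then for every bundle $c$,*

$$v_i(c)\le\rho(c)+\sigma_i(b)+\delta.$$

PROOF. If margins are nonnegative before a bid, then by (2) the bidder's current surplus is nonnegative. Its new offer is therefore below its value, and monotonicity gives the same on supersets.

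The offer $r_i(b)$ equals $\pi'(a)+\delta$ for some bid on a bundle $a\subseteq b$ under an earlier quote $\pi'$. That bundle maximized $v_i-\pi'$ among the alternatives to the agent's tentative bundle, and it also beat the tentative bundle. Hence it maximized $v_i-\pi'$ over all bundles, and

$$v_i(c)-\pi'(c)\le v_i(a)-\pi'(a)\le\sigma_i(b)+\delta.$$

Finally, $\pi'(c)\le\rho(c)$, by (1) and because offers never fall. □

Fix a settled state and an efficient allocation $(o_i)$. Call the bundles $o_i$ with $\rho(o_i)>0$ *atoms*. There are at most $N$ of them. Atom $a$ has weight $w_a=\rho(a)$, and we put $T=\sum_a w_a$.

LEMMA 2. *We have $V^*\le (V-R)+T+N\delta$. Consequently, if $T\le\lambda(R+N\delta)$ with $\lambda\ge1$, then $V^*\le\lambda(V+2N\delta)$.*

PROOF. A winner has $v_i(o_i)\le\rho(o_i)+\sigma_i(f_i)+\delta$ by Lemma 1. A loser does not wish to bid, so $v_i(o_i)\le\pi(o_i)+\delta\le\rho(o_i)+\delta$. Sum over the at most $N$ agents with $o_i\ne\emptyset$. The winners' margins are nonnegative and total $V-R$. Both claims follow. □

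It remains to compare $T$ with $R$. Disjoint bundles with different leaders form a feasible allocation, so their highest offers total at most $R$. Bundles with the same leader can be merged at a limited cost.

LEMMA 3. *If disjoint bundles $b_1,\dots,b_t$ have the same leader, whose valuation is γ-superadditive, then*

$$\rho(b_1\cup\dots\cup b_t)\ge\frac1\gamma\sum_j\rho(b_j)-\delta.$$

PROOF. Let $c$ be the union and $h$ the leader. If $t\le\gamma$, the claim follows from $\rho(c)\ge\max_j\rho(b_j)$. Otherwise let $\sigma=\min_j\sigma_h(b_j)$. By Lemma 1,

$$\rho(c)\ge v_h(c)-\sigma-\delta\ge\frac1\gamma\Big(\sum_j\rho(b_j)+t\sigma\Big)-\sigma-\delta.$$

Since $t\sigma/\gamma\ge\sigma$, the claim follows. □

The union may have a new leader, who also leads other bundles. Merging must therefore be repeated, and the question is how often.

### 3.2 A General Bound

For a union of atoms $X$, let $\|X\|$ be the number of its atoms and $M(X)$ their total weight.

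THEOREM 1. *For all $\gamma\ge1$ and $\ell\ge1$, $\ \alpha(N,\gamma)\le\Phi_\ell$.*

PROOF. By Lemma 2 it suffices to show $T\le\Phi_\ell(R+N\delta)$, and we may assume $T>0$.

Let $F_0$ be the set of atoms. Form $F_j$ by grouping the members of $F_{j-1}$ by leader and replacing each group by its union. We call the members of a group the *parts* of that union. Every $X\in F_j$ satisfies

$$\rho(X)\ge\gamma^{-j}M(X)-(\|X\|-1)\delta. \tag{3}$$

This follows by induction. It is immediate if $X$ has one part. If $X$ has $t\ge2$ parts, Lemma 3 gives the bound with error at most $(\|X\|-t+1)\delta$.

For $1\le j\le\ell$, select from each $X\in F_j$ a part $Y$ with the largest $M(Y)$. Let $q_jT$ be the total of these values. The selected parts are disjoint and have different leaders, so (3) gives

$$R+N\delta\ge\gamma^{1-j}q_jT. \tag{4}$$

Now draw an atom $a$ with probability $w_a/T$, and let $X_j$ be the member of $F_j$ that contains it. Then

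$$q_j=\mathbb E\left[\frac{\max_{Y\text{ part of }X_j}M(Y)}{M(X_j)}\right]\ge\mathbb E\left[\frac{M(X_{j-1})}{M(X_j)}\right].$$

Apply Jensen's inequality and sum over $j$:

$$\sum_{j=1}^\ell\ln q_j\ge\mathbb E\ln\frac{M(X_0)}{M(X_\ell)}\ge\mathbb E\ln\frac{w_a}{T}\ge-\ln N.$$

The last step holds because a distribution on at most $N$ points has entropy at most $\ln N$. Multiplying the inequalities (4) now yields

$$(R+N\delta)^\ell\ge\gamma^{-\ell(\ell-1)/2}\,T^\ell/N. \qquad\square$$

COROLLARY 1. *In any settled state, $V^*\le N(V+2N\delta)$. If all valuations are superadditive, then $V\ge V^*-2N\delta$.*

PROOF. Take $\ell=1$ for the first claim. For the second, set $\gamma=1$ and let $\ell\to\infty$. □

### 3.3 A Sharper Bound

Inequality (4) compares $R$ with one layer of merges at a time. A feasible allocation can draw on all layers at once, which gains a factor of order ℓ. The difficulty is that one agent may lead bundles in several layers. We handle this by merging light bundles first.

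THEOREM 2. *For all $\gamma>1$ and $\ell\ge1$,*

$$\alpha(N,\gamma)\le\frac{9\gamma^2}{\gamma-1}\cdot\frac{\Phi_\ell}{\ell}.$$

PROOF. The right side exceeds 1, because $\Phi_\ell\ge1+(\ell-1)\frac{\gamma-1}{2\gamma}\ge\ell\,\frac{\gamma-1}{2\gamma}$. So Lemma 2 applies, and again we may assume $T>0$.

**Step 1.** We maintain a pool of disjoint weighted bundles, starting with the atoms. An agent's *pile* consists of the bundles in the pool that it leads. While the pool is nonempty, perform the following *move*.

1. Choose a nonempty pile whose heaviest bundle is as light as possible. Let θ be that bundle's weight and $S$ the total weight of the pile.
2. Remove the pile from the pool, and *reserve* the heaviest bundle for the pile's leader.
3. If $(S-\theta)/\gamma\ge2\theta$, return the union of the other bundles to the pool with weight $(S-\theta)/\gamma$. Otherwise discard them.

Each move shrinks the pool, so the procedure ends. A returned union has at least two parts. As in (3), Lemma 3 shows that a bundle $X$ of weight $w$ has $\rho(X)\ge w-(\|X\|-1)\delta$.

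The values θ never decrease from one move to the next. If an agent is chosen again, its pile consists of unions created at or after its previous move. Each of these weighs at least twice the θ of that move. Thus an agent's last reserved bundle carries at least half the weight of all its reserved bundles.

Let τ be the sum of θ over all moves. Giving each agent its last reserved bundle is feasible, so

$$R+N\delta\ge\tau/2. \tag{5}$$

**Step 2.** We distribute τ among the atoms. Suppose atom $a$ takes part in $d=d(a)$ moves, with values $\theta_j$ and $S_j$ in the $j$th of them. Put $p_j(a)=\theta_j/S_j$ for $j\le d$, and $p_j(a)=1$ for $j>d$.

The atom contributes $\gamma^{1-j}w_a$ to $S_j$. Writing each θ as $(\theta/S)\,S$, we obtain

$$\tau=\sum_a w_a\sum_{j\le d(a)}\gamma^{1-j}p_j(a).$$

The bundles reserved or discarded in a move weigh at most $(1+2\gamma)\theta$ in total. Hence $\sum_a w_a\gamma^{1-d(a)}\le(1+2\gamma)\tau$. Since $\sum_{j>d}\gamma^{1-j}=\gamma^{1-d}/(\gamma-1)$, it follows that

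$$\sum_a w_a\sum_{j=1}^{\ell}\gamma^{1-j}p_j(a)\le\tau+\frac{1+2\gamma}{\gamma-1}\,\tau=\frac{3\gamma}{\gamma-1}\,\tau. \tag{6}$$

**Step 3.** Fix $a$ and let $e=\min(d,\ell)$. For $j<e$ the atom returned to the pool after its $j$th move. Therefore $S_j\ge3\theta_j$, and

$$\theta_{j+1}\ge\frac{S_j-\theta_j}{\gamma}\ge\frac{2S_j}{3\gamma}.$$

Also $\theta_1\ge w_a$, and $S_e\le T$ because the weight of the pool never grows. So

$$\prod_{j=1}^\ell p_j(a)=\frac{\theta_1}{S_e}\prod_{j<e}\frac{\theta_{j+1}}{S_j}\ge\frac{w_a}{T}\Big(\frac{2}{3\gamma}\Big)^{\ell}.$$

By the inequality of arithmetic and geometric means, the inner sum in (6) is at least

$$\frac{2\ell}{3\gamma}\,\gamma^{-(\ell-1)/2}\,(w_a/T)^{1/\ell}.$$

Convexity gives $\sum_a(w_a/T)^{1+1/\ell}\ge N^{-1/\ell}$. Thus the left side of (6) is at least $2\ell T/(3\gamma\Phi_\ell)$. Combining this with (5) gives

$$T\le\frac{9\gamma^2\Phi_\ell}{(\gamma-1)\,\ell}\,(R+N\delta). \qquad\square$$

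## 4. INEFFICIENT RUNS

Fix $\gamma>1$. Let $L$ be the least positive integer with $N\le\gamma^{L(L+1)/2}$, and write $\Phi=\Phi_L$. Since $\Phi_{\ell+1}/\Phi_\ell=\gamma^{1/2}N^{-1/(\ell(\ell+1))}$, this choice minimizes $\Phi_\ell$. From $\gamma^{L(L-1)/2}\le N\le\gamma^{L(L+1)/2}$ we also get

$$\gamma^{L-1}\le\Phi\le\gamma^L. \tag{7}$$

### 4.1 Construction

For $1\le j\le L$, let $g_j=\lfloor\Phi\gamma^{1-j}\rfloor$. By (7), $g_j\ge1$, and hence $g_j\ge\Phi\gamma^{1-j}/2$. Put $n_0=1$ and $n_j=g_1\cdots g_j$. Then $n_L\le\Phi^L\gamma^{-L(L-1)/2}=N$.

Build a tree of height $L$ in which each node of height $j$ has $g_j$ children. There is one item for each of the $n_L$ leaves, and $Z$ denotes the set of these items. The *block* $B_x$ of node $x$ is the set of items at or below it.

Each node is also an agent. A leaf has $v_x(b)=|b\cap B_x|$. A node of height $j\ge1$ has

$$v_x(b)=\max\Big\{\gamma^{1-j}\max_{y\text{ child of }x}|b\cap B_y|,\ \ \gamma^{-j}\,|b\cap B_x|\Big\}. \tag{8}$$

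This valuation lies between the additive valuation $\gamma^{1-j}|b\cap B_x|$ and $1/\gamma$ times it, so it is γ-superadditive.

Assign each agent a *cap* $\kappa_x$. The cap is $0$ for a leaf, $\gamma^{1-j}n_{j-1}$ for a node of height $1\le j<L$, and $v_x(Z)$ for the root. Let $C$ be the sum of all caps.

LEMMA 4. *If $z$ is the parent of $x$ and $v_x(b)>v_z(b)$, then $v_x(b)\le\kappa_x$. Moreover, $v_x(Z)\le C$ for every $x$, and $C\le2Ln_L/\Phi$. If $\gamma\ge N$, then $n_L=N$ and $C=1$.*

PROOF. Let $x$ have height $j$. The first term of (8) for $z$ shows that $v_z(b)\ge\gamma^{-j}|b\cap B_x|$. So if $v_x(b)>v_z(b)$, then $x$ is not a leaf and $v_x(b)$ equals the first term of (8), which is at most $\kappa_x$.

It follows that $v_x(Z)\le\max\{\kappa_x,v_z(Z)\}$. Induction from the root gives $v_x(Z)\le C$.

There are $n_L/n_j$ nodes of height $j$, so

$$\frac{C}{n_L}=\sum_{j<L}\frac{\gamma^{1-j}}{g_j}+\max\Big\{\frac{\gamma^{1-L}}{g_L},\ \gamma^{-L}\Big\}.$$

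Each of the $L$ terms is at most $2/\Phi$, using (7) for the last. If $\gamma\ge N$, then $L=1$ and $g_1=N$, and the formula gives $C=1$. □

Giving every leaf its own item shows that $V^*\ge n_L$ in any market containing these agents.

### 4.2 Properties

THEOREM 3. *For all $\gamma>1$, $\ \alpha(N,\gamma)\ge\Phi/(2L)$. If $\gamma\ge N$, then $\alpha(N,\gamma)=N$.*

PROOF. Add two *large* agents who value $Z$ at $C+2\delta$ and every smaller bundle at zero. Let them bid until neither wishes to continue. One of them is then a loser, so $\rho(Z)\ge\pi(Z)\ge C+\delta$. Now admit the tree agents one at a time, parents before children, and let each bid until it wishes to stop.

We claim that each tree agent's offers stay within its cap. As long as this holds, any allocation to tree agents is worth at most $C$ in offers. A large agent therefore holds $Z$, and every tree agent is a loser. In this situation $\pi(b)=\rho(b)$ for $b\ne Z$, while $\pi(Z)$ is a fixed weighted average of the two highest offers on $Z$. Hence no price falls.

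The root's offers are within its cap by Lemma 1. Once an agent $z$ has stopped, $\pi(b)\ge v_z(b)-\delta$ for all $b$. A child $x$ of $z$ then bids on $b$ only if

$$v_x(b)>\pi(b)+\delta\ge v_z(b).$$

By Lemma 4 its offer is at most $\kappa_x$. This proves the claim.

Since no price has fallen, nobody wishes to bid after the last agent stops. The auction closes with $V=C+2\delta$. Letting $\delta\to0$ gives $\alpha\ge n_L/C$. The theorem follows from Lemma 4 and Corollary 1. □

We can now state the main result.

THEOREM 4. *For every $k\in[0,1]$ and every fixed $\gamma>1$,*

$$\alpha(N,\gamma)=\Theta\!\left(\frac{\exp\sqrt{2\ln\gamma\,\ln N}}{\sqrt{\ln N}}\right)\quad\text{as }N\to\infty,$$

*with constants that depend only on γ.*

PROOF. Theorems 2 and 3 give

$$\frac12\cdot\frac{\Phi}{L}\le\alpha(N,\gamma)\le\frac{9\gamma^2}{\gamma-1}\cdot\frac{\Phi}{L},$$

and $L=\Theta(\sqrt{\ln N})$ by its definition. Let $E=\sqrt{2\ln\gamma\ln N}$. For every ℓ,

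$$\ln\Phi_\ell=\frac{\ln N}{\ell}+\frac{\ell-1}{2}\ln\gamma\ge E-\frac12\ln\gamma.$$

For $\ell=\lceil\sqrt{2\ln N/\ln\gamma}\,\rceil$ we have $\ln\Phi_\ell\le E$. Thus $e^E/\sqrt\gamma\le\Phi\le e^E$. □

The same device shows that the class of superadditive valuations in Corollary 1 cannot be enlarged by even one valuation. An agent is *single-minded* if it has one positive value for all supersets of some nonempty bundle, and zero otherwise. Such valuations are superadditive.

THEOREM 5. *Suppose $v(b)+v(c)-v(b\cup c)=\eta>0$ for disjoint $b$ and $c$. For every $k$ and δ, there is a market consisting of one agent with valuation $v$ and at most five single-minded agents in which some run closes with $V\le V^*-\eta+2\delta$.*

PROOF. Add one agent who values $b$ at $v(b)$ and one who values $c$ at $v(c)$. If $b\cup c\ne\mathcal J$, let $H=v(\mathcal J)$ and add an agent who values the remaining items at $H$. Otherwise let $H=0$. Add two large agents who value $\mathcal J$ at $H+v(b\cup c)+2\delta$.

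The large agents bid first. Next come the agent with valuation $v$ and then the agent with value $H$, if present. These can jointly offer at most $H+v(b\cup c)$. As in Theorem 3, they remain losers and no price falls. At this point $\pi\ge v-\delta$, so the agents who want $b$ and $c$ never bid. A large agent wins, whereas $V^*\ge H+v(b)+v(c)$. □

### 4.3 Bidding in Rotation

The runs above keep some agents waiting. For A1BA, this is not the source of the loss. Suppose that all agents are present from the start and take turns in a fixed cyclic order, placing at most one bid per turn. Suppose also that, among equally good bundles, an agent chooses one that is minimal under inclusion.

THEOREM 6. *Let $k=1$, $\gamma>1$ and $\Phi>2L$. For every δ there is a market with γ-superadditive valuations, at most $2N$ agents, at most $5N$ items and $V^*\ge1$, in which every such run closes with*

$$V\le\frac{2L}{\Phi}\,V^*+(3L+2)\delta.$$

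PROOF. We use only the tree agents. Since $g_1\ge2L$, their number $m$ is at most $n_L+Ln_L/g_1\le2N$.

Add $Q=|Z|+\lceil\log_2m\rceil\le2N$ pairs of new items. A *decoy* consists of $Z$ together with one item from each pair. An agent $x$ of height $j$ values any bundle containing a decoy at

$$D_j=C+2\delta+3(L-j)\delta,$$

and any other bundle $b$ at $v_x(b\cap Z)$. These valuations are monotone by Lemma 4. They are γ-superadditive because a bundle disjoint from a decoy is worthless.

Let $P$ be the lowest current price of a decoy, and write $y^+=\max\{y,0\}$. We show by induction on turns that the following statements hold.

- **(a)** The quote is ρ, and each decoy is priced at $P$ or $P+\delta$. There is at most one winner, and its bundle contains a decoy.
- **(b)** Every bid so far was on a decoy or on a nonempty subset of $Z$. Each bid of the second kind by $x$ was at most $\kappa_x-(C+\delta-P)^+$.
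- **(c)** For each $x$ of height $j$ and each $b\subseteq Z$, $\ v_x(b)-\pi(b)\le(D_j-P+\delta)^++\delta$.

All three hold initially. Suppose $x$, of height $j$, bids on $b$. Then $b$ maximizes value minus price over all bundles, and this maximum exceeds δ. By the tie-breaking rule and the monotonicity of ρ, the bundle is either a decoy priced at $P$ or a nonempty subset of $Z$.

*Statement (b).* If $b\subseteq Z$, comparison with a cheapest decoy gives $v_x(b)-\pi(b)\ge D_j-P$. If $x$ has a parent $z$, then (c) and $D_{j+1}=D_j-3\delta$ give

$$v_z(b)-\pi(b)\le\max\{D_j-P-\delta,\ \delta\}<v_x(b)-\pi(b).$$

So $v_x(b)\le\kappa_x$ by Lemma 4. For the root this holds by definition. The offer $\pi(b)+\delta$ is therefore at most $\kappa_x$, and also at most

$$\kappa_x-(D_j-P)+\delta\le\kappa_x-(C+\delta-P).$$

Earlier bids continue to satisfy (b) when $P$ rises.

*Statement (a).* By (b), any nonempty collection of bids on subsets of $Z$ by different agents totals at most $C-(C+\delta-P)^+\le P-\delta$. Such bids neither raise the highest offer on a decoy nor beat it. A bid on a decoy raises the highest offer on that decoy to $P+\delta$ and affects no other decoy.

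Hence the tentative allocation has one winner, whose bundle contains a decoy. With one winner, the greatest supporting price is its offer. Every $s_i$ is then zero, and $\pi=\rho$.

*Statement (c).* Prices do not fall, so we need only consider a turn at which $P$ rises. Call $b\subseteq Z$ *cheap* for $x$ if

$$v_x(b)-\pi(b)>(D_j-P)^++\delta,$$

where $P$ is the value before the rise. We must show that no cheap bundle remains.

By (a), the surplus from $x$'s tentative bundle is at most $(D_j-P)^+$. So whenever $x$ has a cheap bundle at its turn, it bids on one. By (c), that single increment makes the bundle cease to be cheap.

When the lowest decoy price first reached $P$, all $2^Q$ decoys were priced at $P$. Each has since received a bid. This took at least $2^Q\ge m2^{|Z|}$ turns, of which at least $2^{|Z|}$ belonged to $x$. There are fewer nonempty subsets of $Z$ than that, so none is still cheap. This completes the induction.

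Each bid raises a price by δ, so the run is finite. By (a), it closes with $V\le D_0=C+(3L+2)\delta$. Lemma 4 and $V^*\ge n_L$ give the bound. □

Multiplying $N$ by a constant changes the expression in Theorem 4 by only a constant factor. The same rate therefore holds for A1BA under rotation.

### 4.4 Example

Let $\gamma=2$ and $N=64$. Then $L=3$, $\Phi=8$, and $(g_1,g_2,g_3)=(8,4,2)$. Table 2 lists the agents above the leaves.

| Height | Agents | Block size | Value per item within one child's block | Value per item across the block | Cap |
|---|---|---|---|---|---|
| 1 | 8 | 8 | 1 | 1/2 | 1 |
| 2 | 2 | 32 | 1/2 | 1/4 | 4 |
| 3 | 1 | 64 | 1/4 | 1/8 | 8 |

**Table 2: Three layers of agents, each hiding the layer below.**

An agent of height 1 values its block at 4. It never offers more than 1, because its parent has already raised the price of every bundle on which it could offer more. Each layer contributes 8 to the sum of the caps. The run of Theorem 3 ends with welfare $24+2\delta$, against an optimum of 64. The loss already exceeds the factor $\gamma=2$.

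## 5. IMPLIED OFFERS

AkBA makes one inference on a bidder's behalf: an offer on a bundle is also an offer on its supersets. If the auctioneer knows that valuations are γ-superadditive, it can make a second. Define

$$r_i^+(b)=\max\Big\{r_i(b),\ \frac1\gamma\max\sum_j r_i(b_j)\Big\},$$

where the inner maximum is over families of disjoint subsets of $b$. The *modified auction* computes its allocation and quote from $r^+$ in place of $r$. The inference is applied only to the offers $r$, and is never iterated. Prices remain anonymous, and agents bid as before.

THEOREM 7. *Suppose that all valuations are γ-superadditive and agents bid myopically. In the modified auction, for every $k$, no winner pays more than its value, and every settled state satisfies*

$$V^*\le\gamma V+N\delta.$$

PROOF. Define ρ, $R$, $T$ and leaders using $r^+$. Properties (1) and (2) then hold for $r^+$. If $r_i\le v_i$, then $r_i^+\le v_i$ by γ-superadditivity. The proof of Lemma 1 therefore shows that $r_i^+\le v_i$ at all times, which gives the claim about payments. It also gives the inequality of Lemma 1 for each positive offer $r_i(b)$.

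Suppose $r_i^+(b)>r_i(b)$. Then $r_i^+(b)=\gamma^{-1}\sum_{j\le t}r_i(b_j)$, where we may take every term to be positive. Each term is at most $r_i(b)$, so $t>\gamma$. Hence

$$v_i(b)-r_i^+(b)\ge\frac1\gamma\sum_j\big[v_i(b_j)-r_i(b_j)\big]\ge\min_j\big[v_i(b_j)-r_i(b_j)\big].$$

Thus Lemma 1 holds for $r^+$ as well, and so does Lemma 2.

Now group the atoms by leader. If $h$ leads atom $a$, then $r_h^+(a)$ is at most a sum of offers $r_h$ on disjoint subsets of $a$. Therefore $r_h^+$ of the union of $h$'s atoms is at least $1/\gamma$ times their total weight. Giving each leader its union shows that $R\ge T/\gamma$. By Lemma 2,

$$V^*\le(V-R)+\gamma R+N\delta\le\gamma V+N\delta. \qquad\square$$

The growth with $N$ in Theorem 4 is thus not forced by anonymous prices. It arises because the auction has no offer from an agent on a union of bundles unless the agent bids on it or on one of its subsets, and in the latter case only the largest such bid counts. The remedy does depend on the assumed bound. If the auctioneer understates γ, it may hold an agent to an offer above its value.

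## 6. RELATED WORK

The auction, the myopic strategy and the observation that prices can fall are due to Wurman and Wellman [11]. They also traced some inefficient trials to a winner who never bid on the smaller bundle it should have received. The construction in Section 4.1 repeats a similar failure of revelation at many scales.

Positive results for anonymous bundle prices have relied on exact structural assumptions. Parkes's *i*Bundle [7] is efficient with myopic agents, up to a term linear in the increment, when it may use discriminatory prices [8]. Its anonymous version has this guarantee under a safety condition on bids. Sun and Yang [10] established an efficient dynamic auction with anonymous nonlinear prices for superadditive valuations. The idea behind Lemma 3, that bundles with a common highest bidder can be merged, is familiar from this setting. Corollary 1 extends the efficiency conclusion to AkBA, whose prices need not ascend. Our main contribution is the analysis of repeated merging when each merge loses value.

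On the negative side, Blumrosen and Nisan [1] proved that, for general valuations, ascending auctions with anonymous prices can guarantee only a vanishing fraction of the optimal welfare. Their result covers a broad class of auctions, but it assumes that prices never fall and allows unbounded substitutability. Our lower bounds concern AkBA alone. They hold for every fixed $\gamma>1$ and have matching upper bounds.

Roughgarden, Talgam-Cohen and Vondrák [9] asked whether welfare guarantees survive small perturbations of gross substitutes valuations, and showed that they often do not. We ask their question at the opposite end of the spectrum. Bousquet, Cai and Vetta [2] bounded the loss of the simultaneous ascending auction in terms of the degree of complementarity. Theorem 4 shows that AkBA has no analogous bound in terms of γ alone. Theorem 5 is modeled on the maximal-domain theorems for substitutes of Gul and Stacchetti [3] and Milgrom [5].

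The implied offers of Section 5 are a discounted form of the non-exclusive (OR) bids studied by Nisan [6] and permitted in *i*Bundle. He, Li and Zhong [4] prove revenue guarantees for a different ascending auction with anonymous prices and non-exclusive package bids.

## 7. CONCLUSION

With myopic bidders and a vanishing increment, AkBA is efficient on superadditive valuations for every $k$, and on no larger class. If the parts of a bundle may exceed the whole by a fixed factor $\gamma>1$, its worst-case ratio has order $\exp(\sqrt{2\ln\gamma\ln N})/\sqrt{\ln N}$. Adding implied offers reduces the ratio to at most γ.

The constants in Theorem 4 deteriorate as γ approaches 1, and for γ near 1 the lower bound requires very large markets. Our results are therefore consistent with the high efficiency observed in small simulations. We have proved the lower bound under rotation only for $k=1$, and we have not considered strategic bidders. Whether strategic bidding strengthens or breaks up the layers of Section 4 remains open.
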